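# A Short Proof That Population Learning Converges to Minimal Curb Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Blume [1994]. Populations of agents play a finite game, and each population has at least as many members as strategies. With positive probability an agent keeps her strategy, and with positive probability she adopts an ε-best reply to a sample drawn with replacement. Otherwise she best responds to current play. If there are no mistakes, ε is small, and samples are large given ε, play almost surely settles in a *minimal curb set*, and these sets correspond exactly to the recurrent classes. The proof identifies the one-period transitions and then examines a single state of maximal support. Blume's results on selection by rare mistakes follow, except for the case of a tie in his two-player criterion, where I give a counterexample.

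## 1 Introduction

This paper revisits the question of why learning leads to minimal curb sets. A product set of strategies is *curb* (closed under rational behavior) if no best reply to independent beliefs on the set lies outside it. The notion is due to Basu and Weibull [1991]. Blume [1994] studies populations whose members best respond, sample, or remain inactive. His main theorem (his Proposition 1, with his Corollary 2) concerns the process without mistakes. If sampling and inactivity have positive probability, samples are large, and replies to them are nearly optimal, the process converges to a minimal curb set and visits every state supported on it.

Several related processes have been studied. Hurkens [1995] proves convergence to minimal curb sets for players with bounded memory who may hold any belief on recently used strategies. Young [1998] has a similar result for adaptive play. Kets and Voorneveld [2005] obtain minimal prep sets when players favor their recent choices, and Aurell and Karreskog [2020] treat recency-weighted sampling in two-player games. In these models the state records past play. For the population process, the only earlier proof I know is Blume's.

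That proof passes through five lemmas and a corollary. It iterates an operator that adjoins best replies to a set of strategies, and shows that the support of the process can follow the iterates, period by period, up to a fixed point. From there the process can enter a minimal curb set. Communication within that set is a separate step.

The proof below needs no iteration and does not track supports over time. Among the states that can be reached, take one with maximal support. If a best reply were missing from this support, one agent could adopt it without any strategy being lost. So the support is curb. From this state, *every* state on a minimal curb set inside the support is one step away. This gives convergence and communication together. The only preparation is a lemma that lists the one-period transitions.

The mechanism is Blume's: sampling and inertia let the support expand and then contract. The compactness and continuity arguments in Lemma 1 are also his, in shorter form. That lemma shows that his process has exactly the transitions of a rule that depends only on supports, as in Hurkens' model. Blume mentions such a rule as an alternative assumption in his footnote 2. The fact that a minimal curb set equals its set of best replies is from Basu and Weibull and is reproved here. What I add is the exact transition rule and its combination with an extremal choice of state, itself a standard device. The proof of the main theorem relies on no cited result.

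Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 deduces the selection results. Section 5 has two examples, on population size and on ties.

## 2 The Setup

A finite game has player set $P$, pure strategy sets $S_p$, and payoff functions $u_p$, extended to independent mixed strategies. Player $p$ is represented by a population of $N_p$ agents. Throughout,
$$N_p\ge \#S_p .$$
Blume assumes the strict inequality.

A *block* is a product $X=\times_p X_p$ of nonempty sets $X_p\subseteq S_p$. Let $\Sigma(X)=\times_p\Delta(X_p)$ be the set of independent beliefs on $X$. The *regret* of $s\in S_p$ against $\sigma\in\Sigma(S)$ is
$$r_p(s,\sigma)=\max_{t\in S_p}u_p(t,\sigma_{-p})-u_p(s,\sigma_{-p}).$$
The strategy $s$ is a *best reply* if its regret is zero, and an *$\epsilon$-best reply* if its regret is at most $\epsilon$.

Let $B_p(X)$ be the set of strategies of $p$ that are best replies to some $\sigma\in\Sigma(X)$, and let $B(X)=\times_pB_p(X)$. Then $B(X)$ is a block, and $X\subseteq Y$ implies $B(X)\subseteq B(Y)$. A block $Q$ is *curb* if $B(Q)\subseteq Q$. It is *minimal curb* if, in addition, no smaller block inside it is curb. By finiteness, every curb set contains a minimal one.

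## 3 Dynamics

A *state* $\omega$ assigns a pure strategy $\omega_i$ to every agent $i$. Its *support*, $\operatorname{supp}\omega$, is the block whose $p$th factor consists of the strategies held in population $p$. Write $\Omega(Q)$ for the set of states whose support is contained in $Q$. When $Q$ is minimal curb, $\Omega(Q)$ is called a *minimal-curb-state set*.

In this section there are no mistakes, so in each period every agent plays the strategy she holds. Then the agents revise independently.

- With probability $\lambda_1$ an agent *best responds* to the product of the distributions of current play in the other populations. Ties are broken by any fixed, possibly random, rule.
- With probability $\lambda_2$ she *samples*. Agent $i$ draws $N_{iq}$ times, with replacement, from the strategies held in each other population $q$. She then randomizes, with full support, over the $\epsilon$-best replies to the product of the sample frequencies.
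- With probability $\lambda_3=1-\lambda_1-\lambda_2$ she is *inactive* and keeps her strategy.

This defines a finite Markov chain. Let $N_{\min}$ be the smallest sample size $N_{iq}$, and write $\omega\to\omega'$ if the one-period transition has positive probability. The lemma says that each agent can keep her strategy or take any best reply to the current support, and can do nothing else.

**Lemma 1** *Let $\lambda_2,\lambda_3>0$. There is $\bar\epsilon>0$ such that for each $\epsilon\in(0,\bar\epsilon)$ there is $\bar N$ for which $N_{\min}>\bar N$ implies*
$$\omega\to\omega'\iff \omega'_i\in\{\omega_i\}\cup B_p(\operatorname{supp}\omega)\ \text{ for all } p \text{ and all } i\in p. \tag{1}$$

**Proof:** Regrets are continuous and each $\Sigma(X)$ is compact. So $\min_{\sigma\in\Sigma(X)}r_p(s,\sigma)$ is positive whenever $s\notin B_p(X)$. Let $\bar\epsilon>0$ be a lower bound for these finitely many positive numbers. Given $\epsilon\in(0,\bar\epsilon)$, use uniform continuity to choose $\bar N$ so that no regret moves by more than $\epsilon$ when each probability in $\sigma$ moves by less than $1/\bar N$. Put $X=\operatorname{supp}\omega$.

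An active agent in $p$ adopts a strategy whose regret against some belief on $X$ is at most $\epsilon<\bar\epsilon$. This strategy lies in $B_p(X)$, which proves "$\Rightarrow$".

Conversely, let $i\in p$ and let $s\in S_p$ be a best reply to $\sigma\in\Sigma(X)$. For each $q\ne p$, round the cumulative sums of $\sigma_q$ down to multiples of $1/N_{iq}$. This gives distributions on the sets $X_q$ and moves each probability by less than $1/\bar N$, so $s$ is an $\epsilon$-best reply to the result. Since draws are with replacement, the rounded distributions are possible sample frequencies for $i$. Hence $i$ can adopt $s$. She can also keep $\omega_i$ by being inactive. Independence across agents gives "$\Leftarrow$". □

The main theorem now follows from (1) alone.

**Proposition 1** *Let $\lambda_2,\lambda_3>0$. There is $\bar\epsilon>0$ such that for each $\epsilon\in(0,\bar\epsilon)$ there is $\bar N$ for which $N_{\min}>\bar N$ implies the following. The recurrent classes of the process without mistakes are exactly the minimal-curb-state sets. From every initial state, the process almost surely enters one of them and stays there.*

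**Proof:** Take $\bar\epsilon$ and $\bar N$ from Lemma 1, and fix a state $\omega$. Among the states reachable from $\omega$, choose $\omega^*$ whose support $X$ is maximal under inclusion.

Then $X$ is curb. For suppose $s\in B_p(X)\setminus X_p$. Since $\#X_p<\#S_p\le N_p$, two agents in $p$ hold the same strategy at $\omega^*$. By (1), one of them can switch to $s$ while everybody else stays put. This enlarges the support, a contradiction.

Choose a minimal curb set $Q\subseteq X$. From $B(Q)\subseteq Q$ we get $B(B(Q))\subseteq B(Q)$, so $B(Q)$ is curb. By minimality,
$$Q=B(Q)\subseteq B(X). \tag{2}$$
Thus, by (1), *every* state of $\Omega(Q)$ is one step from $\omega^*$, and so is reachable from $\omega$.

By (1) again, no minimal-curb-state set $\Omega(Q')$ can be left. If $\omega\in\Omega(Q')$, we therefore have $Q\subseteq X\subseteq Q'$, so $Q=Q'$ and $\omega$ reaches all of $\Omega(Q')$. Hence each minimal-curb-state set is a recurrent class. Every state leads to one of them, so there are no others. Finally, as the chain is finite, there are $T$ and $\pi>0$ such that from any state it enters one of these sets within $T$ periods with probability at least $\pi$. The probability of never entering is at most $(1-\pi)^n$ for every $n$, and so is zero. □

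## 4 Selection

Now let each agent, independently and with probability $\eta\in(0,1)$, make a *mistake*: she plays a strategy drawn from a fixed full-support distribution. Best responders react to actual play, mistakes included. Samples are still drawn from the strategies that agents hold. A state is *stochastically stable* if its stationary probability has a positive limit as $\eta\to0$.

Like Blume, I use the following theorem of Young [1993, Theorem 4].

*Let $\phi_\eta$ be irreducible, aperiodic transition matrices on a finite set, with $\phi_\eta\to\phi_0$ as $\eta\to0$. Suppose each entry is either identically zero or asymptotic to $c\eta^m$ for some $c>0$ and $m\ge0$. Then the stationary distributions converge, and the support of the limit is the union of the recurrent classes of $\phi_0$ with least stochastic potential.*

Here $m$ is the *resistance* of the transition. Give each ordered pair of recurrent classes the least total resistance of a path from the first to the second. The *stochastic potential* of a class is the least total resistance of a spanning tree on the classes, directed toward that class.

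The next statement is Blume's Proposition 4.

**Proposition 2** *Let $\lambda_1,\lambda_2,\lambda_3>0$, and let $\epsilon$ and $N_{\min}$ be as in Lemma 1. The stochastically stable states are exactly the states in the minimal-curb-state sets of least stochastic potential.*

**Proof:** With $n$ agents in all, a transition probability has the form $\sum_m c_m\eta^m(1-\eta)^{n-m}$ with $c_m\ge0$. So the possible transitions are the same for all $\eta\in(0,1)$ and include those in (1). The resistance of a transition is the least number of mistakes that produces it.

From any state, all agents can play in a given minimal curb set $Q$ by mistake and then best respond, which leads into $\Omega(Q)$. The perturbed chain therefore has a single recurrent class, containing every minimal-curb-state set. It is aperiodic because all agents can be inactive. Apply Young's theorem on this class, and use Proposition 1. □

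Consider next a two-player game with exactly two minimal curb sets $Q^1$ and $Q^2$. Suppose they are *exhaustive*, meaning that $S_p=Q^1_p\cup Q^2_p$ for both players. Define
$$\beta^j=\min\{\sigma(Q^j_{-p}) : p\in\{1,2\},\ \sigma\in\Delta(S_{-p}),\ Q^j_p\text{ contains a best reply to }\sigma\}.$$
The minimum exists by compactness. The following is Blume's Proposition 5 for $\beta^1\ne\beta^2$. Section 5 shows that his statement can fail when $\beta^1=\beta^2$.

**Proposition 3** *Assume the hypotheses of Proposition 2. Let the game have two players and two exhaustive minimal curb sets, labeled so that $\beta^1<\beta^2$. If both populations have size $N$ and $N$ is large enough, the set of stochastically stable states is $\Omega(Q^1)$.*

**Proof:** The sets $Q^1_p$ and $Q^2_p$ are disjoint. Otherwise a common strategy and a best reply to it would form a profile in $Q^1\cap Q^2$, which would then be a smaller curb set.

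Let $\{j,k\}=\{1,2\}$. The potential $\gamma_j$ of $\Omega(Q^j)$ is the least number of mistakes on a path from $\Omega(Q^k)$ to $\Omega(Q^j)$. It suffices to show that $\gamma_j/N\to\beta^j$.

Consider the period in which such a path first leaves $\Omega(Q^k)$. Inactive agents and samplers are unaffected by mistakes and remain in $Q^k$. So some best responder adopts a strategy in $Q^j_p$. At least $\beta^jN$ of her opponents must have played in $Q^j_{-p}$, all by mistake. Hence $\gamma_j\ge\beta^jN$.

For the reverse bound, let $p$ and $\sigma$ attain $\beta^j$, with best reply $s\in Q^j_p$. As in (2), $Q^j=B(Q^j)$, so $s$ is also a best reply to some $\tau\in\Delta(Q^j_{-p})$, and no strategy in $Q^k_p$ is. For $\delta\in(0,1)$, therefore, $s$ does strictly better than all of $Q^k_p$ against $(1-\delta)\sigma+\delta\tau$. For large $N$, rounding this belief to multiples of $1/N$ preserves the strict inequalities and leaves weight at most $\beta^j+2\delta$ on $Q^j_{-p}$.

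From a suitable state in $\Omega(Q^k)$, the rounded belief arises as actual play with at most $(\beta^j+2\delta)N$ mistakes. Let all of population $p$ best respond to it, which moves them into $Q^j_p$. In the next period, without mistakes, let them be inactive while the other population best responds. The state is then in $\Omega(Q^j)$, so $\gamma_j\le(\beta^j+2\delta)N$. □

## 5 Examples

The first example shows that Proposition 1 can fail if a population has one agent fewer than it has strategies.

| | $t_1$ | $t_2$ | $t_3$ |
|---|---|---|---|
| $s_1$ | 1, 0 | 0, 3 | 1, 2 |
| $s_2$ | 0, 3 | 1, 0 | 0, 2 |

Best replies cycle through $s_1,t_2,s_2,t_1$, and $t_3$ is the best reply to an even mixture of the rows. So the whole game is the only curb set. If there is a single row agent, every belief of a column agent is degenerate, and for $\epsilon<1$ nobody switches to $t_3$. The states in which $t_3$ is held are then transient.

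The second example concerns ties.

| | $t_1$ | $t_2$ | $t_3$ |
|---|---|---|---|
| $s_1$ | 9, −1 | −1, 9 | 0, 0 |
| $s_2$ | −1, 9 | 9, −1 | 0, 0 |
| $s_3$ | 0, 0 | 0, 0 | 6, 6 |

The minimal curb sets are $Q^1=\{s_1,s_2\}\times\{t_1,t_2\}$ and $Q^2=\{s_3\}\times\{t_3\}$. Suppose $a$, $b$ and $c$ opponents play their first, second and third strategies. For either player, the better of the first two strategies earns a total of $4(a+b)+5|a-b|$, and the third earns $6c$. Hence $\beta^1=\beta^2=2/5$, and Blume's Proposition 5, read literally, makes both sets stochastically stable for all large $N$.

Take $N=10\ell+2$ with $\ell\ge1$. Recall that best responders use exact best replies, as in Section 3 of Blume's paper. Since $9(4\ell+1)>6(6\ell+1)$, we have $\gamma_1\le4\ell+1$. In the other direction, the third strategy is not a best reply when $c\le4\ell$, because then $6c<4(a+b)$. When $c=4\ell+1$, the number $a+b=6\ell+1$ is odd, so one of the first two strategies earns at least $24\ell+9>6c$. Thus $\gamma_2\ge4\ell+2$. For these arbitrarily large populations, only the states in $\Omega(Q^1)$ are stochastically stable.
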